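# EXACT ASYMPTOTIC EFFICIENCY OF KERNEL CLASSIFIERS BASED ON EMPIRICAL RISK MINIMIZATION

Claude

*Autonomous unpublished manuscript*

*Binary classification is studied when the conditional mean or a conditional median of the label lies in a ball of a reproducing kernel Hilbert space. For means, the exact asymptotic constant of the minimax misclassification risk is found for every bounded kernel, and a classifier attaining it is constructed. The exact worst-case constants of the support vector machine are found for the quadratic loss and, for large balls, for the absolute and hinge losses. With none of these losses is the usual method asymptotically efficient.*

**Keywords:** classification, empirical risk minimization, support vector machine (SVM), minimax risk, exact constant, asymptotic efficiency.

## INTRODUCTION

A classification method is judged here by its mean excess risk. This is the amount by which its misclassification probability, averaged over training samples of size $m$, exceeds the Bayesian minimum. Once the best order in $m$ is known for a class of distributions, methods of that order differ in the leading coefficient, which determines how many observations each of them needs.

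Norkin and Keyzer [1, Theorems 7 and 8] estimated the excess risk of the SVM without capacity assumptions. They require the kernel to be bounded, say by $K^2$, and a conditional median or the conditional mean of the label to belong to the Hilbert space, say with norm at most $B$. Their basic estimate contains terms of orders $1/(\lambda\sqrt m)$ and $\lambda$, where $\lambda$ is the regularization parameter. Balancing these terms gives the order $m^{-1/4}$ for medians and $m^{-1/8}$ for means.

Stability and leave-one-out arguments [2–5], together with comparison inequalities [6], give the better orders $m^{-1/2}$ and $m^{-1/4}$, which cannot be improved under these hypotheses. They do not identify the leading coefficients. For estimation in quadratic loss, exact coefficients go back to Pinsker [7]. For classification, Kontorovich and Pinelis [8] found the exact coefficient on a finite feature space. We know of no such result for a ball of a general kernel space.

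This paper obtains three results under the hypotheses of [1].

1. For means and every bounded kernel, the minimax excess risk is $(\kappa\sqrt{K_\infty B}+o(1))m^{-1/4}$. Here $\kappa\approx0.219$, and $K_\infty\le K$ measures the noncompactness of the kernel. The quadratic SVM with a suitable random threshold attains this risk.
2. For the usual quadratic SVM with the best $\lambda$, the exact worst-case constant is $\kappa_0\approx0.263$. Its efficiency in terms of sample size is therefore about 48%.
3. For medians and Bayesian risk at most $\bar P$, the excess risk of the SVM is at most $KB\sqrt{\bar P/(2m)}+K^2B^2/m$ for every $m$. No choice of $\lambda$ reduces the worst-case leading coefficient below $\sqrt{\bar P(K^2B^2-4)/2}$, whereas a random threshold halves the estimate.

The minimax constant for medians is not determined here. For large $KB$ and unrestricted Bayesian risk, it is confined between $0.16997$ and $1/4$.

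Several tools are borrowed. Leave-one-out stability comes from [2, 3], the treatment of the ridge bias by exchangeability from [5], and the exact analysis of majority voting from [8]. Adding Gaussian noise to a biased linear statistic is an idea from the theory of minimax-regret treatment choice [9–12].

Section 1 defines the classes of distributions and recalls the known estimates. Section 2 bounds the misclassification risk of a nearly Gaussian statistic. Section 3 describes the classifiers, and Section 4 studies their values at a new observation. Section 5 proves the efficiency theorems, which are discussed in the conclusions.

## 1. BAYESIAN RISK AND KNOWN ESTIMATES

Let $(y_i,x_i)$, $i=1,\dots,m$, be independent observations with distribution $P$ on $\{-1,1\}\times X$. Let $(y_0,x_0)$ be one more independent observation. Put $\eta(x)=E\{y\mid x\}$, so that the Bayesian risk is $P^*=E(1-|\eta|)/2$.

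A decision function $g$ assigns the label $1$ if $g(x)>0$ and $-1$ otherwise. Its excess misclassification probability $\Delta(g)$ satisfies

$$E_x|\eta|\,\mathbf 1\{\eta g<0\}\le\Delta(g)\le E_x|\eta|\,\mathbf 1\{\eta g\le0\}. \tag{1}$$

In $E\Delta(g)$, the average is taken over the sample and any randomization.

**Assumption 1** (bounded kernel). The kernel $k$ is measurable, its reproducing kernel Hilbert space $H$ is separable, and $k(x,x)\le K^2$ on $X$.

This assumption is in force throughout, and we write $k_x=k(x,\cdot)$. The *linear kernel* will mean the inner product on the ball of radius $K$ in $\ell^2$.

**Definition 1** (classes of distributions). The class $\mathcal Q(B)$ consists of the distributions for which $\eta$ coincides almost surely with an element of $H$ of norm at most $B$. The class $\mathcal M(B,\bar P)$, $\bar P\le1/2$, consists of the distributions with $P^*\le\bar P$ that have a conditional median $f^*\in H$ with $\|f^*\|\le B$. Thus, almost surely, $|f^*|\le1$, and $f^*=\operatorname{sign}\eta$ wherever $\eta\ne0$.

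On $\mathcal M(B,1/2)$, the standard estimates are $\sqrt8\,KB/\sqrt m$ for the SVM and $KB/\sqrt m$ for averaged stochastic gradient descent [4, Chs. 14, 15]. On $\mathcal Q(B)$, Theorem 1 of [5] and the inequality $\Delta(g)^2\le E_x(g-\eta)^2$ give $(\sqrt2+o(1))\sqrt{KB}\,m^{-1/4}$. Even the sharp bias and variance bounds of Section 4 would give only the constant $1/\sqrt2$ through this inequality.

As for lower bounds, the minimax excess risk over all distributions on $d$ points is $(c_\infty+o(1))\sqrt{d/m}$ as $m/d\to\infty$, where $c_\infty=0.16997\ldots$ [8]. For the linear kernel, all distributions on $\lfloor K^2B^2\rfloor$ orthogonal points of norm $K$ belong to $\mathcal M(B,1/2)$.

## 2. MISCLASSIFICATION RISK OF A NEARLY GAUSSIAN STATISTIC

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define

$$\kappa=\max_{\mu>0}\sqrt\mu\,\Phi(-\mu),\qquad A=\max_{\mu>0}\frac{\mu\Phi(-\mu)}{1-\Phi(-\mu)^2},\qquad \kappa_0=\Big(\frac4{27}\Big)^{1/4}\sqrt A .$$

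The Mills ratio $M(\mu)=\Phi(-\mu)/\varphi(\mu)$ is decreasing, so the first maximum is attained at the unique root $z$ of $M(z)=2z$. Put $p=\Phi(-z)$. Numerically,

$$z\approx0.4520,\quad p\approx0.3256,\quad \kappa\approx0.2189,\quad A\approx0.1799,\quad \kappa_0\approx0.2632 .$$

The next theorem takes the place of the usual comparison inequality.

**THEOREM 1** (risk of a nearly Gaussian statistic). Let $q>0$ and $v=v_m>0$. Suppose that random variables depending on $m$ satisfy

$$S=t-r+\sigma N+e,\qquad 0\le\sigma\le v,\qquad Er^2\le(q^2+o(1))v^2,\qquad Ee^2=o(v^2),$$

where $N$ is standard normal and independent of $(t,r,\sigma)$. Then

$$E|t|\mathbf 1\{tS\le0\}\le\Big(A+\frac{q^2}{4A}+o(1)\Big)v. \tag{2}$$

If $\sigma\equiv v$, then

$$E|t|\mathbf 1\{tS\le0\}\le\Big(\frac{p(3z^2+q^2)}{2z}+o(1)\Big)v. \tag{3}$$

**Proof.** By scaling, let $v=1$. For fixed arguments put $G(t,r,\sigma)=|t|\Pr\{t(t-r+\sigma N)\le0\}$. We first show that

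$$G(t,r,\sigma)\le A+\frac{r^2}{4A}\quad(0\le\sigma\le1),\qquad G(t,r,1)\le\frac{p(3z^2+r^2)}{2z}. \tag{4}$$

By symmetry, let $t>0$. Write $\mu=t-r$ and $u=\Phi(-\mu)$. If $\mu\le0$, then $G\le t\le r\le A+r^2/(4A)$. If $\mu>0$, the definition of $A$ gives

$$G\le(\mu+r)u\le\mu u+Au^2+\frac{r^2}{4A}\le A+\frac{r^2}{4A}.$$

For $\sigma=1$ and any $\mu$,

$$G=(\mu+r)u\le F(u)+\frac{pr^2}{2z},\qquad F(u)=\mu u+\frac{zu^2}{2p},$$

where $\mu$ is regarded as a function of $u\in(0,1)$. We have

$$F'(u)=\mu-M(\mu)+\frac{zu}{p},\qquad F''(u)=-\frac{1-M'(\mu)}{\varphi(\mu)}+\frac zp\le-\sqrt{2\pi}+\frac zp<0 .$$

Since $F'(p)=0$, it follows that $F(u)\le F(p)=3zp/2$. This proves (4).

Now fix $\varepsilon>0$. On the event $tS\le0$ we have $|t|\le|S-t|$. Separating the cases $|e|\le\varepsilon$ and $|e|>\varepsilon$ gives

$$E|t|\mathbf 1\{tS\le0\}\le EG(t,r+\varepsilon\operatorname{sign}t,\sigma)+\varepsilon^{-1}E|S-t||e| .$$

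The last term tends to zero by the Cauchy–Schwarz inequality, because $E(S-t)^2=O(1)$. Apply (4), let $m\to\infty$, and then let $\varepsilon\to0$. ∎

## 3. REGULARIZED EMPIRICAL RISK AND THE CLASSIFIERS BUILT FROM IT

The SVM decision function $f_m^\lambda$ solves the problem

$$\frac1m\sum_{i=1}^m c(y_if(x_i))+\lambda\|f\|^2\to\min_{f\in H}. \tag{5}$$

We call $c(t)=|1-t|$ and $c(t)=(1-t)_+$ the *nonsmooth losses*, and $c(t)=(1-t)^2$ the *quadratic loss*. The parameter $\lambda>0$ may depend on $m$ and on the class of distributions, but not on the sample.

For a nonsmooth loss and $2\lambda m>K^2$, we also use the decision function

$$f^U(x)=f_m^\lambda(x)-\Big(1-\frac{K^2}{2\lambda m}\Big)U, \tag{6}$$

where $U$ is uniform on $[-1,1]$ and independent of the data.

**Definition 2** (essential radius of a kernel). Put

$$K_\infty=\inf_F\ \sup_{x\in X}\operatorname{dist}(k_x,F),$$

where $F$ ranges over the finite-dimensional subspaces of $H$.

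This is the Hausdorff measure of noncompactness of the set $\{k_x\}$. It equals $K$ for the linear kernel and $1$ for the Gaussian kernel on $\mathbb R^n$. It vanishes for a continuous kernel on a compact set.

For the quadratic loss, the solution of (5) is linear in the labels:

$$f_m^\lambda(x)=\sum_{j=1}^mL_j(x)y_j,\qquad L(x)=(\Gamma+\lambda mI)^{-1}\big(k(x_j,x)\big)_{j=1}^m ,$$

where $\Gamma$ is the Gram matrix of the sample. Fix a positive number $K_1\ge K_\infty$; the choice $K_1=K$ is always allowed. Put

$$v^2=\frac{K_1^2}{4\lambda m},\qquad \widehat V(x)=\sum_{j=1}^mL_j(x)^2\big(1-f_m^\lambda(x_j)^2\big)_+ ,$$

$$f^Z(x)=f_m^\lambda(x)+\big(v^2-\widehat V(x)\big)_+^{1/2}Z, \tag{7}$$

where $Z$ is standard normal and independent of the data. The quantity $\widehat V(x)$ estimates the variance of $f_m^\lambda(x)$, so (7) raises this variance to a common level at all points. It requires no optimization beyond (5).

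## 4. BEHAVIOR OF SVM SOLUTIONS AT A NEW OBSERVATION

In this section, $f=f_m^\lambda$ and $k_i=k_{x_i}$.

**THEOREM 2** (nonsmooth losses). For either nonsmooth loss, every $P\in\mathcal M(B,\bar P)$, and all $m$ and $\lambda$,

$$E\,|\eta(x_0)|\Big(1-\frac{K^2}{2\lambda m}-f^*(x_0)f(x_0)\Big)_+\le\frac{\bar PK^2}{4\lambda m}+\frac{\lambda B^2}2 . \tag{8}$$

**Proof.** The labels can be generated as follows. Given $x_i$, let $\xi_i=1$ with probability $|\eta(x_i)|$, and $\xi_i=0$ otherwise. If $\xi_i=1$, put $y_i=f^*(x_i)$. If $\xi_i=0$, choose $y_i$ by a fair coin.

Put $\Lambda=2\lambda m$, and let $g$ minimize $\sum_{i=0}^mc(y_ig(x_i))+\Lambda\|g\|^2/2$. The function $f$ minimizes the same expression without the term $i=0$. Adding the two strong convexity inequalities gives

$$\Lambda\|g-f\|^2\le c(y_0f(x_0))-c(y_0g(x_0))\le K\|g-f\| .$$

Hence $|g(x_0)-f(x_0)|\le K^2/\Lambda$, and the left side of (8) is at most $E\,\xi_0c(y_0g(x_0))$.

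Strong convexity also gives

$$\sum_{i=0}^m\big[c(y_ig(x_i))-c(y_if^*(x_i))\big]\le\Lambda\langle g,f^*-g\rangle .$$

If $\xi_i=1$, then $c(y_if^*(x_i))=0$. For the other terms we use $c(t)\ge1-t$, which is an equality for $|t|\le1$. With $W=\sum_{i=0}^m(1-\xi_i)y_ik_i$, we obtain

$$\sum_{i=0}^m\xi_ic(y_ig(x_i))\le\langle\Lambda g-W,\ f^*-g\rangle\le\frac{\|\Lambda f^*-W\|^2}{4\Lambda}.$$

The summands of $W$ are independent and centered, so $EW=0$ and $E\|W\|^2\le2(m+1)\bar PK^2$. By exchangeability,

$$E\,\xi_0c(y_0g(x_0))\le\frac{\Lambda B^2}{4(m+1)}+\frac{\bar PK^2}{2\Lambda},$$

which implies (8). ∎

**THEOREM 3** (quadratic loss). Fix $q>0$ and let $\lambda=qK_1/(B\sqrt m)$, so that

$$v=\frac{\sqrt{K_1B}}{2\sqrt q}\,m^{-1/4}. \tag{9}$$

For any sequence of distributions in $\mathcal Q(B)$, the variables $t=\eta(x_0)$ and $S=f(x_0)$ satisfy the conditions of Theorem 1 on a suitable probability space. For $S=f^Z(x_0)$, these conditions hold with $\sigma\equiv v$.

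**Proof.** Put $\Lambda=\lambda m$, $\delta=K^2/\Lambda=O(v^2)$, and $L_j=L_j(x_0)$. Given $x_0,\dots,x_m$, the variable $f(x_0)$ has mean $\eta(x_0)-r$ and variance $V$, where

$$r=\eta(x_0)-\sum_jL_j\eta(x_j),\qquad V=\sum_jL_j^2\big(1-\eta(x_j)^2\big).$$

Let $T=\sum_{j=1}^mk_j\otimes k_j$ and $T_+=T+k_0\otimes k_0$. The Sherman–Morrison formula gives

$$(T+\Lambda)^{-1}k_0=\theta\,(T_++\Lambda)^{-1}k_0,\qquad1\le\theta\le1+\delta .$$

Define $D=T_+^{1/2}(T_++\Lambda)^{-1}$ and $h_{ij}=\langle k_i,(T_++\Lambda)^{-1}k_j\rangle$. Since $L_j=\langle k_j,(T+\Lambda)^{-1}k_0\rangle$, we have

$$\|D\|\le\frac1{2\sqrt\Lambda},\qquad L_j=\theta h_{0j},\qquad |L_j|,\ |h_{0j}|\le\delta,\qquad\sum_{j=0}^mh_{0j}^2=\|Dk_0\|^2\le\frac\delta4 . \tag{10}$$

*Step 1: the bias.* We have $r=\Lambda\langle\eta,(T+\Lambda)^{-1}k_0\rangle$. By exchangeability,

$$Er^2\le\frac{(1+\delta)^2\Lambda^2}{m+1}E\|D\eta\|^2\le(1+\delta)^2\frac{\lambda B^2}4=(1+\delta)^2q^2v^2 .$$

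*Step 2: the variance.* Fix $\varepsilon>0$ and a finite-dimensional subspace $F$ with $\operatorname{dist}(k_x,F)\le K_1+\varepsilon$ for all $x$. Let $F_1$ be spanned by the eigenvectors of $T_+$ with eigenvalues above $m^{3/4}$. Let $\Pi$ be the orthogonal projection onto $(F+F_1)\ominus F_1$. Splitting $k_0$ into its components in $F_1$, in the range of $\Pi$, and in $(F+F_1)^\perp$ gives

$$\|Dk_0\|\le Km^{-3/8}+\frac{\|\Pi k_0\|+K_1+\varepsilon}{2\sqrt\Lambda}.$$

The projection $\Pi$ has rank at most $\dim F$ and depends symmetrically on $x_0,\dots,x_m$. Therefore

$$E\|\Pi k_0\|^2=\frac{E\operatorname{tr}(\Pi T_+)}{m+1}\le m^{-1/4}\dim F .$$

Since $\sqrt V\le\theta\|Dk_0\|$, $v=K_1/(2\sqrt\Lambda)$, and $\varepsilon$ is arbitrary, we get $E(\sqrt V-v)_+^2=o(v^2)$.

*Step 3: the variance estimate.* Let $g=(T_++\Lambda)^{-1}\sum_{i=0}^my_ik_i$. For $0\le j\le m$,

$$|g(x_j)-f(x_j)|=|h_{0j}|\,|y_0-f(x_0)|\le\delta|y_0-f(x_0)| .$$

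By Step 1 and (10), $E(f(x_0)-\eta(x_0))^2=O(v^2)$. Thus the right side has expectation $O(v^2)$, and $E|g(x_0)-\eta(x_0)|=O(v)$. Exchanging observations $0$ and $j$ gives

$$E\sum_jh_{0j}^2|g(x_j)-\eta(x_j)|=E\sum_jh_{0j}^2|g(x_0)-\eta(x_0)|=O(v^3).$$

The function $(1-t^2)_+$ is 2-Lipschitz. Consequently,

$$E|\widehat V(x_0)-V|\le2E\sum_jL_j^2|f(x_j)-\eta(x_j)|=O(v^3).$$

*Step 4: normal approximation.* Given the features, $\sum_jL_j(y_j-\eta(x_j))/v$ has independent centered summands bounded by $2\delta/v\to0$, and its variance is bounded by a constant. Its quadratic Wasserstein distance from the centered normal law with the same variance tends to zero uniformly. Indeed, along any sequence of such sums with convergent variances, the Lindeberg theorem gives weak convergence, and the second moments converge as well.

The conditional quantile coupling and Step 2 now yield

$$f(x_0)=\eta(x_0)-r+\sigma N+e,\qquad\sigma=\min(\sqrt V,v),\qquad Ee^2=o(v^2),$$

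where $N$ is standard normal and independent of the features. This proves the first assertion.

By Step 3 and the inequality $|\sqrt a-\sqrt b|^2\le|a-b|$, the term added in (7) differs from $\sqrt{v^2-\sigma^2}\,Z$ by a variable with mean square $o(v^2)$. The variable $(\sigma N+\sqrt{v^2-\sigma^2}\,Z)/v$ is standard normal and independent of the features. This proves the second assertion. ∎

## 5. EXACT EFFICIENCY IN BINARY CLASSIFICATION PROBLEMS

We begin with the hypothesis of [1, Theorem 7].

**THEOREM 4** (SVM efficiency estimate for nonsmooth losses). For either nonsmooth loss, $P\in\mathcal M(B,\bar P)$, and $2\lambda m>K^2$,

$$E\Delta(f_m^\lambda)\le\Big(1-\frac{K^2}{2\lambda m}\Big)^{-1}\Big(\frac{\bar PK^2}{4\lambda m}+\frac{\lambda B^2}2\Big). \tag{11}$$

In particular, if $2\lambda m=K^2+(K^4+2\bar PK^2m/B^2)^{1/2}$, then

$$E\Delta(f_m^\lambda)\le KB\sqrt{\frac{\bar P}{2m}}+\frac{K^2B^2}m . \tag{12}$$

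For the decision function (6), both right sides can be halved.

**Proof.** For $a=1-K^2/(2\lambda m)>0$, we have

$$\mathbf 1\{t\le0\}\le\frac{(a-t)_+}{a},\qquad \Pr\{t\le aU\}\le\frac{(a-t)_+}{2a}.$$

Together with (1) and (8), these give (11) and its halved version. For the indicated $\lambda$, the right side of (11) equals $\lambda B^2$, which does not exceed the right side of (12). ∎

For $\bar P=1/2$, the leading term of (12) is $KB/(2\sqrt m)$. For $\bar P=0$, only the classical term $K^2B^2/m$ of the separable case remains [13]; see [14] for sharp confidence bounds in that case. The next theorem shows that neither numerical coefficient in (11) can be reduced.

**THEOREM 5** (sharpness for nonsmooth losses). Consider the linear kernel and either nonsmooth loss. Let $KB\ge3$, $0<\bar P\le1/2$, and $\lambda\sqrt m\to\lambda_0\in[0,\infty]$. Then

$$\liminf_{m\to\infty}\sqrt m\sup_{\mathcal M(B,\bar P)}E\Delta(f_m^\lambda)\ge\frac{\bar PK^2}{4\lambda_0}+\frac{\lambda_0}2\Big(B^2-\frac4{K^2}\Big), \tag{13}$$

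where the right side is infinite for $\lambda_0\in\{0,\infty\}$. For an arbitrary sequence $\lambda(m)$, the left side is at least $\sqrt{\bar P(K^2B^2-4)/2}$.

**Proof.** The last assertion follows from (13) by passing to subsequences and minimizing over $\lambda_0$. To prove (13), rescale so that $K=1$, and put $\tau=2\lambda_0$, $w=\sqrt{2\bar P}$, and $\gamma=1/\sqrt2$. Suppose first that $\tau<\infty$.

*Step 1: the distribution.* Fix $\beta\in(0,\gamma]$, $\nu>0$, a small $\varepsilon>0$, and an integer $d$. Let $\mathcal U$ be a finite $\varepsilon$-net of the unit sphere of $\mathbb R^d$, and let $e_j$ be the coordinate vectors. In $\mathbb R\times\mathbb R\times\mathbb R^d$, take the following points:

- $(0,0,e_j)$, $j\le d$, with equal masses summing to $2\bar P(1-2\varepsilon)$;
- $(1/B,0,\beta u)$, $u\in\mathcal U$, with equal masses summing to $2\bar P\varepsilon$;
- $a_-=(1/B,-\gamma,0)$, with mass $\nu/\sqrt m$;
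- $a_+=(1/B,\gamma,0)$, with the remaining mass.

Points of the first two kinds are labeled by a fair coin and will be called noisy. The points $a_\pm$ have label $1$. The vector $f^*=(B,0,0)$ is a conditional median, so the distribution belongs to $\mathcal M(B,\bar P)$ for large $m$. Write $f=(Bs,r,b)$, so that $f(a_\pm)=s\pm\gamma r$.

*Step 2: the limit problem.* Let $N_\pm$ count the observations at $a_\pm$. Let $W_m=m^{-1/2}\sum y_ix_i$, the sum being over noisy observations. Up to an additive constant, $\sqrt m$ times the objective (5) equals

$$\frac{N_-}{\sqrt m}c(f(a_-))-\langle W_m,f\rangle+\lambda\sqrt m\|f\|^2+\sqrt m\,\Psi_m(f),$$

$$\Psi_m(f)=\frac{N_+}mc(f(a_+))+\frac1m\sum_{\text{noisy}}\big[c(y_if(x_i))-1+y_if(x_i)\big]\ge0 .$$

By the Skorokhod representation, we may assume the following almost surely: $N_-/\sqrt m\to\nu$, the other labeled points have positive limiting frequencies, and $W_m$ tends to a Gaussian vector $W=(W^1,0,W')$. Every $\Psi_m$ vanishes on

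$$Q=\{f:\ c(f(a_+))=0,\ \ |f|\le1\text{ at all noisy points}\},$$

and the locally uniform limit of $\Psi_m$ is positive outside $Q$.

Comparison with $f^*$ shows that the minimizers are bounded. Indeed, $\Psi_m$ grows at least linearly in $|s|+\|b\|$, while $\langle W_m,f\rangle$ does not involve $r$. This bounds $s$ and $b$, and the losses at $a_\pm$ then bound $r$ from both sides. Hence every limit point of the minimizers lies in $Q$ and minimizes over $Q$ the function

$$J(f)=\nu c(f(a_-))-\langle W,f\rangle+\frac\tau2\|f\|^2 .$$

*Step 3: the point $a_-$ is misclassified.* On $[0,1]$ consider the convex function

$$h(t)=2\nu t+\frac\tau2\big(B^2(1-t)^2+2t^2\big)+\min_{0\le\rho\le t/\beta}\Big(\frac{\tau\rho^2}2-w\rho\Big).$$

We have $h'(1/2)=2(\nu-\nu_\beta)$, where

$$\nu_\beta=\frac{\tau(B^2-2)}4+\frac1{2\beta}\Big(w-\frac\tau{2\beta}\Big)_+ .$$

Take $\nu<\nu_\beta$. Then some $t_0\in(1/2,1)$ satisfies $h(t_0)<h(1/2)=\min_{t\le1/2}h(t)$.

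The function $h$ does not depend on $\varepsilon$ or $d$. As $\varepsilon\to0$ and $d\to\infty$, we have $W^1\to0$, $\|W'\|\to w$, and $\max_j|W'_j|\to0$ in probability. The terms $o_P(1)$ in this step refer to that limit.

Suppose that $f\in Q$ and $f(a_-)\ge0$, and put $t=1-s$. The inequality $f(a_+)\ge1$ and the constraints at the net points give

$$0\le t\le\tfrac12,\qquad\gamma r\ge t,\qquad c(f(a_-))\ge2t,\qquad(1-\varepsilon)\|b\|\le t/\beta .$$

Thus $J(f)\ge h(1/2)-o_P(1)$, uniformly over such $f$.

On the other hand, take $s=1-t_0$, $r=t_0/\gamma$, and $b=\rho_0W'/\|W'\|$, where $\rho_0$ attains the minimum in $h(t_0)$. This vector belongs to $Q$ with probability tending to one, and its value of $J$ is $h(t_0)+o_P(1)$. So, with probability tending to one, every minimizer of $J$ on $Q$ has $f(a_-)<0$.

An error at $a_-$ costs $\nu/\sqrt m$. By Step 2 and Fatou's lemma, the left side of (13) is at least $\nu$, and hence at least $\nu_\beta$. It remains to choose $\beta$.

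- If $0<\tau\le\gamma w$, take $\beta=\tau/w$. Then $\nu_\beta=\tau(B^2-2)/4+w^2/(4\tau)$.
- If $\tau>\gamma w$, then $\tau/2>w^2/(4\tau)$, so any $\beta$ gives $\nu_\beta\ge\tau(B^2-4)/4+w^2/(4\tau)$.
- If $\tau=0$, let $\beta\to0$.

Each case gives (13).

*Step 4: the case $\tau=\infty$.* Keep only $a_-$, with mass $\nu/\sqrt m$, and $a_+$. The optimality conditions give $2\lambda mf=\alpha_+a_++\alpha_-a_-$, where $|\alpha_\pm|\le N_\pm$, and $\alpha_+=N_+$ if $f(a_+)<1$.

Since $\langle a_+,a_-\rangle\le-1/4$, the inequality $f(a_-)\ge0$ implies $\alpha_+\le4N_-$ and $2\lambda mf(a_+)\le5N_-$. This is impossible when $5N_-<2\lambda m$ and $4N_-<N_+$, an event whose probability tends to one. As $\nu$ is arbitrary, (13) follows. ∎

We turn to the hypothesis of [1, Theorem 8] and to the main result.

**THEOREM 6** (exact minimax risk). For every kernel satisfying Assumption 1 and every $B>0$,

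$$\lim_{m\to\infty}m^{1/4}\inf_g\sup_{\mathcal Q(B)}E\Delta(g)=\kappa\sqrt{K_\infty B}, \tag{14}$$

where the infimum is over all classification methods, including randomized ones. If $K_\infty>0$, the limit is attained by (7) with $K_1=K_\infty$ and $\lambda=zK_\infty/(B\sqrt m)$.

**Proof.** Apply Theorem 3 with $q=z$. By (1), (3), and (9),

$$\sup_{\mathcal Q(B)}E\Delta(f^Z)\le(2zp+o(1))v=(\kappa+o(1))\sqrt{K_1B}\,m^{-1/4}.$$

This gives the upper bound. If $K_\infty=0$, letting $K_1\to0$ completes the proof.

For the lower bound, fix $0<K_2<K_3<K_\infty$. By Definition 2, there is a sequence of points $a_j\in X$ such that each $k_{a_j}$ is at distance at least $K_3$ from the span of its predecessors. Pass to a subsequence along which $k_{a_j}$ converges weakly to some $w\in H$. Since $w$ belongs to the closed span of the sequence, $\liminf\|k_{a_j}-w\|\ge K_3$.

The vectors $k_{a_j}-w$ tend weakly to zero. For any $d$, we can therefore select $d$ of them, with large indices, whose inner products with each other and with $w$ are arbitrarily small. The Gram matrix of the corresponding $k_{a_j}$ is then arbitrarily close to

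$$\|w\|^2\mathbf 1\mathbf 1^{\mathsf T}+\operatorname{diag}\big(\|k_{a_j}-w\|^2\big).$$

In particular, we can make all its eigenvalues at least $K_2^2$.

Take $d=\lfloor K_2B\sqrt m/z\rfloor$ and $t=K_2B/\sqrt d$, and let $x$ be uniform on the selected points. Any values $\eta(a_j)=\pm t$ have an interpolant in $H$ of squared norm at most $dt^2/K_2^2=B^2$. For large $m$, all these distributions therefore belong to $\mathcal Q(B)$.

Choose the signs independently and uniformly. The method with the least average excess risk takes a majority vote at each point. The vote in favor of the correct sign has mean $mt/d$ and variance $(1+o(1))m/d\to\infty$, and $t\sqrt{m/d}\to z$. By the central limit theorem, the average excess risk of this method is

$$t\big(\Phi(-z)+o(1)\big)=(\kappa+o(1))\sqrt{K_2B}\,m^{-1/4}.$$

Letting $K_2\to K_\infty$ proves (14). ∎

The correction in (7) cannot be replaced by a better choice of $\lambda$.

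**THEOREM 7** (exact efficiency of the quadratic SVM). For every kernel and $\lambda=2AK_1/(B\sqrt{3m})$,

$$\sup_{\mathcal Q(B)}E\Delta(f_m^\lambda)\le(\kappa_0+o(1))\sqrt{K_1B}\,m^{-1/4}.$$

For the linear kernel,

$$\lim_{m\to\infty}m^{1/4}\inf_{\lambda>0}\sup_{\mathcal Q(B)}E\Delta(f_m^\lambda)=\kappa_0\sqrt{KB}. \tag{15}$$

**Proof.** Theorem 3 and (2) give the upper bound, because

$$\min_{q>0}\frac{A+q^2/(4A)}{2\sqrt q}=\kappa_0, \tag{16}$$

with the minimum at $q=2A/\sqrt3$. For the lower bound, let $K=1$ and pass to a subsequence on which $\lambda B\sqrt m\to q\in[0,\infty]$.

*Step 1: linearization.* Consider distributions in dimension $O(\sqrt m)$ with $\eta(x)=\langle\theta,x\rangle$. Put $\Sigma=Exx^{\mathsf T}$, $\Sigma_\lambda=\Sigma+\lambda I$, and $f_\lambda=\Sigma_\lambda^{-1}\Sigma\theta$. Suppose that $\|\Sigma_\lambda^{-1/2}x\|^2=O(\sqrt m)$ and $f_\lambda(x)=o(1)$ uniformly on the support. We claim that

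$$f_m^\lambda(x_0)=f_\lambda(x_0)+\langle x_0,\Sigma_\lambda^{-1}\zeta\rangle+o_P(m^{-1/4}),\qquad\zeta=\frac1m\sum_{i=1}^m(y_i-f_\lambda(x_i))x_i-\lambda f_\lambda . \tag{17}$$

Let $\widehat\Sigma$ be the empirical counterpart of $\Sigma$. Then $f_m^\lambda-f_\lambda=(\widehat\Sigma+\lambda I)^{-1}\zeta$, $E\zeta=0$, and $E\|\Sigma_\lambda^{-1/2}\zeta\|^2=O(m^{-1/2})$.

We use the matrix Bernstein inequality [15]. If $Z_i$ are independent centered symmetric $n\times n$ matrices with $\|Z_i\|\le R$ and $\|\sum EZ_i^2\|\le s^2$, then

$$\Pr\Big\{\Big\|\sum Z_i\Big\|\ge t\Big\}\le2n\exp\Big(-\frac{t^2}{2s^2+2Rt/3}\Big).$$

With $R,s^2=O(m^{-1/2})$, it gives $\|\Sigma_\lambda^{-1/2}(\widehat\Sigma-\Sigma)\Sigma_\lambda^{-1/2}\|=o_P(1)$. Hence

$$\|\Sigma_\lambda^{1/2}(f_m^\lambda-f_\lambda-\Sigma_\lambda^{-1}\zeta)\|=o_P(m^{-1/4}).$$

Given the sample, this norm bounds the root mean square of the remainder at $x_0$, and (17) follows.

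*Step 2: distributions for $0<q<\infty$.* Put $v=(4\lambda m)^{-1/2}$. Let $(\rho,\mu,\chi)$ be a random vector with finitely many values, such that $\chi\in\{0,1\}$ and $E\rho^2=q^2$. We show that

$$\liminf v^{-1}\sup_{\mathcal Q(B)}E\Delta(f_m^\lambda)\ge E(\mu+\rho)_+\mathbf 1\{\mu+\chi N<0\}, \tag{18}$$

where $N$ is an independent standard normal variable.

We may assume that $E\chi>0$ and $E\rho(\mu-\rho)=0$. Both conditions can be met by mixing in, with arbitrarily small probability, an atom with $\rho=q$, $\chi=1$, and a suitable $\mu$. Its contribution to (18) is nonnegative.

Let $d=\lceil E\chi/\lambda\rceil$, and let $\omega$ be independent and uniform on $\{\pm e_1,\dots,\pm e_d\}$. Define

$$x=\big(\sqrt\lambda\,\rho/q,\ \ v(\mu-\rho)\ln m,\ \ a_m\chi\omega\big),\qquad\theta=\big((B^2-\ln^{-2}m)^{1/2},\ 1/\ln m,\ 0\big),$$

where $a_m\to1$ is chosen so that $\|x\|\le1$.

The matrix $\Sigma$ is diagonal. Its first entry is $\lambda$, and its last $d$ entries are $(1+o(1))\lambda$. Its second entry is of larger order than $\lambda$, unless that coordinate vanishes identically. Since $B\sqrt\lambda=(2q+o(1))v$, we obtain

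$$\eta(x)=v(\mu+\rho+o(1)),\qquad f_\lambda(x)=v(\mu+o(1)).$$

In the linear term of (17), the first two coordinates contribute a mean square $O(1/m)=o(v^2)$. The remaining coordinates contribute nothing if $\chi=0$ at $x_0$. If $\chi=1$, they contribute a sum of conditionally independent centered terms of size $O(1/(\lambda m))=o(v)$, with total variance

$$(1+o(1))\frac{\lambda}{m(2\lambda)^2}=(1+o(1))v^2 .$$

Thus, given the value of $(\rho,\mu,\chi)$ at $x_0$, the ratio $f_m^\lambda(x_0)/v$ tends in distribution to $\mu+\chi N$. This proves (18).

*Step 3: choice of $(\rho,\mu,\chi)$.* Let $\mu_0$ attain the maximum defining $A$, and put $u_0=\Phi(-\mu_0)$. We use two kinds of atoms.

- The atom $(\rho,-\varepsilon,0)$ contributes $\rho$ to (18) as $\varepsilon\downarrow0$. This equals $A+\rho^2/(4A)$ at $\rho_1=2A$.
- The atom $(\rho,\mu_0,1)$ contributes $(\mu_0+\rho)u_0$. This equals $A+\rho^2/(4A)$ at $\rho_2=2Au_0$.

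For $\rho_2\le q\le\rho_1$, mix the two atoms so that $E\rho^2=q^2$. The right side of (18) becomes $A+q^2/(4A)$. Since $v\sim\sqrt B\,m^{-1/4}/(2\sqrt q)$, formula (16) gives the required bound.

For $q>\rho_1$, use the first atom with $\rho=q$. The resulting constant $\sqrt q/2$ increases with $q$. For $q<\rho_2$, use the second atom with $\rho=q$. The resulting constant $(\mu_0+q)u_0/(2\sqrt q)$ decreases on $(0,\mu_0)$, and $\rho_2=2\mu_0u_0^2/(1-u_0^2)<\mu_0$. In both cases, the constant exceeds its value at the endpoint, which is at least $\kappa_0$.

*Step 4: the extreme cases.* Fix a large $C$. If $q=0$, take $d=\lceil C^2\sqrt m\rceil$, $x=(1/2,\omega/2)$, and $\eta\equiv\sqrt{d/m}$. Then $\lambda=o(1/d)$. By (17) and the central limit theorem, $f_m^\lambda(x_0)/\sqrt{d/m}$ tends in distribution to $1+N$. The mean excess risk is $(C\Phi(-1)+o(1))m^{-1/4}$.

If $q=\infty$, put $t=Cm^{-1/4}$ and $\theta=(B,0)$. Give the points $t(1,2)$ and $t(1,-2)$ masses $3/4$ and $1/4$. Then $\|\widehat\Sigma\|=o(\lambda)$ and $\lambda f_m^\lambda=Bt^2((1,1)+o_P(1))$. The second point is misclassified with probability tending to one, at a cost of $Bt/4$.

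Since $C$ is arbitrary, the normalized worst-case risk tends to infinity in both cases. This proves (15). ∎

**Remark 1** (labels 0 and 1). With the coding of [1], the decision function for the absolute and quadratic losses is $-1+2f$. The proofs of Theorems 2 and 3 are unaffected by adding the same fixed offset to the fitted and target functions. All the upper bounds therefore apply to that coding, with $B$ equal to twice the norm of the conditional median or mean. For the absolute loss, the parameter $\lambda$ in (5) is half that of [1].

**Remark 2** (deterministic classifiers). The rules (6) and (7) are monotone in $U$ and $Z$. Replacing these variables by discrete approximations built from $\lceil\log_2m\rceil$ fair bits therefore changes the mean risk by at most $1/m$.

The bits can be obtained by von Neumann's device. Set aside $\lceil m^{3/4}\rceil$ pairs of observations, and take the first label of each pair with unequal labels. If there are too few bits, always output the more frequent label. When both labels have probability at least $m^{-2/3}$, a shortage has probability $o(1/m)$. Otherwise, the constant rule has mean risk $O(m^{-2/3})$. Thus deterministic methods attain the same leading coefficients, and (14) also holds for them.

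## CONCLUSIONS

When the conditional mean lies in a ball of the kernel space, the coefficient of $m^{-1/4}$ in the minimax risk depends on the kernel only through its essential radius. This coefficient is attained by correcting the threshold of the quadratic SVM. Without the correction, the worst-case efficiency is $(\kappa/\kappa_0)^4\approx0.48$, so the usual method needs more than twice as many observations. If $K_\infty=0$, Theorem 6 shows that the minimax risk is $o(m^{-1/4})$ but does not give its order.

When a conditional median lies in the ball, the optimally regularized SVM has worst-case leading coefficient $KB\sqrt{\bar P/2}$, up to a factor $1-O((KB)^{-2})$. This holds for both the absolute and the hinge loss. A random threshold halves the coefficient, so the efficiency of the usual method is at most $1/4$ in the limit of large $KB$.

For the linear kernel and $\bar P=1/2$, Theorem 4 and the result of [8] place the minimax coefficient of $m^{-1/2}$ between $c_\infty\sqrt{\lfloor K^2B^2\rfloor}$ and $KB/4$. Its exact value remains open.

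## REFERENCES

1. V. I. Norkin and M. A. Keyzer, "Efficiency of classification methods based on empirical risk minimization," Cybernetics and Systems Analysis, **45**, No. 5 (2009).
2. O. Bousquet and A. Elisseeff, "Stability and generalization," J. Mach. Learn. Res., **2**, 499–526 (2002).
3. T. Zhang, "Leave-one-out bounds for kernel methods," Neural Computation, **15**, No. 6, 1397–1437 (2003).
4. S. Shalev-Shwartz and S. Ben-David, Understanding Machine Learning: From Theory to Algorithms, Cambridge Univ. Press (2014).
5. J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," arXiv:2203.08564 (2022).
6. T. Zhang, "Statistical behavior and consistency of classification methods based on convex risk minimization," Ann. Statist., **32**, 56–85 (2004).
7. M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," Probl. Inform. Transm., **16**, No. 2, 120–133 (1980).
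8. A. Kontorovich and I. Pinelis, "Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model," Ann. Statist., **47** (2019); arXiv:1606.08920.
9. J. Stoye, "Minimax regret treatment choice with covariates or with limited validity of experiments," J. Econometrics, **166**, 138–156 (2012).
10. K. Yata, "Optimal decision rules under partial identification," arXiv:2111.04926 (2021).
11. T. Ishihara and T. Kitagawa, "Evidence aggregation for treatment choice," arXiv:2108.06473 (2021).
12. T. Ishihara and D. Kurisu, "Shrinkage methods for treatment choice," arXiv:2210.17063 (2022).
13. V. N. Vapnik, Statistical Learning Theory, Wiley, New York (1998).
14. S. Hanneke and A. Kontorovich, "Sharp margin-based generalization bounds for realizable SVM," arXiv:2609.17845 (2026).
15. J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., **12**, 389–434 (2012).
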